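\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DI}{D^{\mathrm{I}}}
\newcommand{\DII}{D^{\mathrm{II}}}
\newcommand{\DP}{D^{\mathrm{pri}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Single-Server Private Information Retrieval with Private Coded Side Information over a Fixed Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-server Private Information Retrieval with Private Coded Side Information (PIR-PCSI), a user knows a linear combination over $\F_q$ of $M$ out of $K$ messages. The user retrieves one message while hiding its index and the support of the combination. The optimal download cost is known for the best choice of field and for $q=2$. We study an arbitrary fixed field.

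Let $M\le(1-1/q)K$, and allow a vanishing probability of error. When the demand is outside the support, we show that the optimal cost is $K-M\log_q(q-1)+O(\log K)$ for polynomially small error. When the demand is inside the support and $M\to\infty$, the cost is, up to $o(K)$, the same if $q$ is prime, and the minimum of this value and $K/2$ otherwise. The converses cover non-linear protocols and hold also for zero error.

For zero error and a demand outside the support, we determine for every $q$ exactly when the capacity is $(K-1)^{-1}$. For every $q\ge3$, we show that scalar-linear protocols can lose a constant factor. Finally, if the coefficients must also be private, we prove that the infimum of the capacity over all fields is $(K-1)^{-1}$, closing a gap left by Lu and Jafar.
\end{abstract}

\section{Introduction}
A user who wants one of $K$ messages from a single server, and who must reveal nothing about its index, has to download all $K$ messages~\cite{CGKS}. Kadhe \emph{et al.}~\cite{Kadhe} showed that side information unknown to the server removes this obstacle. If the user holds $M$ other messages, whose indices must be hidden too, then the optimal download cost is $K-M$ messages.

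Heidarzadeh, Kazemi, and Sprintson~\cite{HKS19,HKS21} introduced \emph{PIR with Private Coded Side Information (PIR-PCSI)}, where the user holds only one linear combination of $M$ messages, with random non-zero coefficients in $\F_q$. When the demand is outside the support of the combination (Model~I), they proved that the optimal cost is still $K-M$, provided that $q\ge K$. When it is inside the support (Model~II), they obtained the cost $K-M+1$ and proved it optimal among scalar-linear protocols.

The closest work to ours is that of Lu and Jafar~\cite{LJ}. They showed that the optimal cost in Model~II, over all protocols and all fields, is $\min\{K/2,K-M+1\}$. They also solved the case $q=2$, where the costs are $K-\max\{1,M/(K-M)\}$ in Model~I and $K-K/M$ in Model~II. They left the capacity over an arbitrary field open. For Model~I with private coefficients, they placed the infimum of the capacity over all fields between $(K-1)^{-1}$ and $(K-2)^{-1}$.

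The field is not a design parameter in this problem, because the coefficients are drawn before the protocol starts. Passing to an extension field does not make them any more random. In this work, we therefore keep $q$ fixed and let the database grow. In this regime the results above leave a gap linear in $K$. For example, for $q=3$ and $M=K/2$, they place the cost of either model only between $K/2$ and $K-O(1)$.

\subsection{Main Contributions}
For every fixed field and $M\le(1-1/q)K$, we find the asymptotically optimal download cost in both models when a vanishing probability of error is allowed (in Model~II we assume $M\to\infty$). In Model~I, the saving $M$ of~\cite{HKS19} is replaced by $M\log_q(q-1)$, which is the entropy of the coefficients in $q$-ary units. In Model~II, the saving is the same over prime fields, and is the larger of this quantity and $K/2$ over all other fields. In the example above, both costs are about $0.685K$. The converses apply to all protocols, including the zero-error protocols of~\cite{HKS19,LJ}.

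For zero-error protocols in Model~I, we find the exact number of messages beyond which the capacity is $(K-1)^{-1}$. We also construct, for every $q\ge3$, protocols whose saving is linear in $K$ whenever $M/K$ is a positive constant. Scalar-linear protocols save at most one message when $M\le K/(q+1)$. Lastly, we determine the infimum capacity with private coefficients.

We do not determine the leading constant of the zero-error cost in general, nor the asymptotic cost for $M>(1-1/q)K$.

\section{Problem Formulation}
Let $[K]\triangleq\{1,\dots,K\}$, and let $e_1,\dots,e_K$ be the unit vectors of $\F_q^K$. For $S\subseteq[K]$, let $\F_q^S$ be the space of vectors supported inside $S$, and let $\cC(S)$ be the set of vectors with support exactly $S$. Throughout,
\[\lambda\triangleq\log_q(q-1).\]

The server stores $X=(X_1,\dots,X_K)$, where the messages are independent and uniform over $\F_{q^m}\cong\F_q^m$. Entropy is measured in units of $m\log_2q$ bits, so $H(X_i)=1$. We write $c\cdot X\triangleq\sum_ic_iX_i$. For a subspace $U\subseteq\F_q^K$, the collection $U\cdot X\triangleq(u\cdot X)_{u\in U}$ has entropy $\dim U$.

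The user knows $S$, $C$, and $C\cdot X$, where $S$ is a uniform $M$-subset of $[K]$ and $C$ is uniform over $\cC(S)$. The user demands $X_W$, where $W$ is drawn as follows, independently of $C$ given $S$.

\subsubsection*{Model~I} $W$ is uniform over $[K]\setminus S$, and $1\le M\le K-1$.

\subsubsection*{Model~II} $W$ is uniform over $S$, and $2\le M\le K$.

A \emph{pair} always means a value of $(W,S)$ that is possible in the model at hand. The two problems are called PIR-PCSI--I and PIR-PCSI--II.

The user sends a query $Q$ from a finite set. As in~\cite{HKS21,LJ}, it is a stochastic function of $(W,S,C)$, and $(Q,W,S,C)$ is independent of $X$. The answer $A$ is an arbitrary function of $(Q,X)$, and the user estimates $X_W$ from $(A,Q,W,S,C,C\cdot X)$. The \emph{download cost} is $H(A|Q)$. A protocol is \emph{scalar-linear} if $A$ is an $\F_{q^m}$-linear function of $X$ for each query. This includes answers with coefficients in $\F_q$.

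The \emph{leakage} of a protocol is the total variation distance between the joint law of $(W,S)$ and $Q$ and the product of their two marginals. An \emph{$\eps$-protocol} is one whose probability of error and leakage sum to at most $\eps$. A $0$-protocol is called \emph{exact}. Thus, exact protocols are those that satisfy the recoverability and $(W,S)$-privacy conditions of~\cite{HKS19}.

For given $q,K,M$, let $\DI_\eps$ and $\DII_\eps$ be the infimum of the cost over all $m$ and all $\eps$-protocols in the two models. The \emph{capacities over $\F_q$} are $1/\DI_0$ and $1/\DII_0$. Let $\DP$ be the infimum over exact PIR-PCSI--I protocols in which $Q$ is independent of $(W,S,C)$. Then $1/\DP$ is the \emph{capacity with private coefficients}.

\section{Main Results}
Theorems~\ref{thm:I} and~\ref{thm:II} give the asymptotic costs of the two models. Theorems~\ref{thm:exact} and~\ref{thm:pri} concern exact protocols. They are proved in Sections~\ref{sec:I}--\ref{sec:pri}, in this order.

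\begin{theorem}\label{thm:I}
For every $q$, $1\le M\le(1-1/q)K$, and $0\le\eps\le1/K$,
\[\DI_\eps\ge K-\lambda M-4\log_qK-11.\]
If moreover $\eps>0$, then
\[\DI_\eps\le K-\lambda M+\log_q(2/\eps)+1.\]
The upper bound is achieved by a scalar-linear protocol, which can be chosen to have either zero leakage or zero error.
\end{theorem}

The converse shows that the answer and about $\lambda M$ random linear combinations determine almost the whole database (Section~\ref{sec:Iconv}). The achievability proof uses a random linear code (Section~\ref{sec:Iach}).

\begin{remark}
For $\eps=0$, fixed $q$, and $M$ proportional to $K$, Theorem~\ref{thm:I} raises the lower bound $K-M$ of~\cite[Theorem~1]{HKS19} by an amount linear in $K$. Some restriction on $M$ is necessary, since the cost is $1$ over every field when $M=K-1$.
\end{remark}

\begin{theorem}\label{thm:II}
Fix $q$. Let $K,M\to\infty$ with $M\le(1-1/q)K$, and let $\eps\to0$ with $\log(1/\eps)=o(K)$. Then
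\[
\DII_\eps=o(K)+\begin{cases}
K-\lambda M,& q\text{ prime},\\
\min\{K/2,\,K-\lambda M\},&\text{otherwise}.
\end{cases}
\]
The lower bounds hold for every $\eps\to0$, including $\eps=0$.
\end{theorem}

The converse uses Lov\'asz's matroid parity theorem for general fields, and entropic sumset inequalities for prime fields (Section~\ref{sec:IIconv}). Achievability follows from the protocol for Model~I and a variant of the alignment scheme of~\cite{LJ} (Section~\ref{sec:IIach}).

\begin{remark}
Let $M\to\infty$ with $M=o(K)$. By Theorem~\ref{thm:II}, the zero-error capacity of PIR-PCSI--II over any fixed prime field is $(1+o(1))/K$. Over a field of square order it is $2/K$~\cite{LJ}. In particular, the capacity is not monotone in $q$: in this regime, passing from $\F_4$ to $\F_5$ asymptotically halves it.
\end{remark}

\begin{theorem}\label{thm:exact}
For every $q$ and $1\le M\le K-1$, the following hold for PIR-PCSI--I.
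\begin{enumerate}
\item[(a)] If $K>M+(M-1)(q-1)^{M-1}$, then $\DI_0=K-1$. Otherwise, $\DI_0<K-1$.
\item[(b)] If $q\ge3$, then
\[\DI_0\le K-\frac{M}{42\lceil6\log_q(6K/M)\rceil}.\]
\item[(c)] If $K>(q+1)(M-1)$, then every exact scalar-linear protocol has cost at least $K-1$.
\end{enumerate}
\end{theorem}

The converses are pigeonhole arguments (Section~\ref{sec:exconv}), and the protocols are vector-linear (Section~\ref{sec:exach}).

\begin{remark}
For $q\ge K$, the capacity and the scalar-linear capacity of PIR-PCSI--I coincide~\cite{HKS19}. By (b) and (c), for any fixed $q\ge3$ and any fixed ratio $M/K\le1/(q+1)$, their ratio stays bounded away from $1$ as $K\to\infty$. For $q=2$, the condition in (a) is $K\ge2M$, in agreement with~\cite[Theorem~8]{LJ}.
\end{remark}

\begin{theorem}\label{thm:pri}
For every $q$ and $K/2<M\le K-1$,
\[K-1-\frac{M^2}{\log_2q}\le\DP<K-1.\]
Hence the infimum over all fields of the capacity of PIR-PCSI--I with private coefficients is $(K-1)^{-1}$, and no field attains it.
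\end{theorem}

The converse rests on the finite field Kakeya theorem (Section~\ref{sec:priconv}). The strict upper bound reuses a construction from Theorem~\ref{thm:exact}.

\begin{remark}
For $M\le K/2$, it is known that $\DP=K-1$ over every field~\cite[Theorems~8 and~9]{LJ}. The infimum capacity is therefore $(K-1)^{-1}$ for all $1\le M\le K-1$. This is the quantity that is only bounded in~\cite[Table~I]{LJ}.
\end{remark}

\section{The PIR-PCSI--I Problem}\label{sec:I}

\subsection{Converse for Theorem~\ref{thm:I}}\label{sec:Iconv}
The lemmas of this subsection are used for both models. We write $H_Q$ for entropy over $X$ alone, with the query and all auxiliary random choices held fixed. The symbol $\E$ averages over the query and these choices.

Consider an $\eps$-protocol with $\eps\le1/2$. For each query and each pair, define
\[\beta(Q,W,S)\triangleq\min_{c\in\cC(S)}H_Q(X_W|A,c\cdot X),\]
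and let $c^{W,S}$ be a minimizer (it depends on $Q$). Put $\eta\triangleq\eps+h_2(\eps)/\log_2q$, where $h_2$ is the binary entropy function in bits. The first lemma is a robust form of~\cite[Lemma~1]{HKS19}.

\begin{lemma}\label{lem:nec}
If $(W,S)$ is a uniform pair drawn independently of $Q$, then $\E\,\beta(Q,W,S)\le\eta$.
\end{lemma}

\begin{proof}
Let $p(Q,W,S)$ be the least probability of error in estimating $X_W$ from $(A,c\cdot X)$, over all $c\in\cC(S)$ and all estimators. Under the true law of $(Q,W,S)$, its mean is at most the probability of error of the protocol. Since $0\le p\le1$, its mean under the product law is at most $\eps$. Fano's inequality gives $\beta\le p+h_2(p)/\log_2q$, and the claim follows from the concavity of $h_2$.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $B\subseteq\F_q^n$ consist of non-zero, pairwise non-proportional vectors. Let $U$ be a uniform $r$-dimensional subspace, $1\le r\le n$, and let $N=|B\cap U|$. Then $\E N\ge|B|q^{r-n}/2$ and $\operatorname{Var}N\le\E N$.
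\end{lemma}

\begin{proof}
Each vector of $B$ lies in $U$ with probability $p=(q^r-1)/(q^n-1)\ge q^{r-n}/2$. Any two lie in $U$ with probability $p\,(q^r-q)/(q^n-q)\le p^2$.
\end{proof}

For $1\le M\le(1-1/q)K$, set $n\triangleq\lceil Mq/(q-1)\rceil$. Then $M<n\le K$ and $\lfloor n(1-1/q)\rfloor=M$. So $M$ is a mode of the binomial distribution with parameters $n-1$ and $1-1/q$, and has probability at least $1/n$. That is,
\begin{equation}\label{eq:mode}
\binom nM\ge\binom{n-1}{M}\ge\frac{q^{\,n-1-\lambda M}}{K}.
\end{equation}

Given an integer $0\le\kappa<M$, let
\[r\triangleq\lceil\lambda M+\log_q(8K^{\kappa+2})\rceil+1.\]
Independently of everything else, draw a uniform $n$-subset $T\subseteq[K]$, and then a uniform subspace $U\subseteq\F_q^T$ of dimension $\min\{r,n\}$. The next lemma says that $U\cdot X$ can replace all but a few terms of the side information.

\begin{lemma}\label{lem:genie}
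Let $1\le M\le(1-1/q)K$, and draw the indices below independently of $(Q,T,U)$.

(a) In Model~I, if $W$ is uniform over $[K]$, then
\[\E\,H_Q(X_W|A,U\cdot X)\le2\eta+1/K.\]

(b) In Model~II, if $1\le k\le\kappa$, $I$ is a uniform $k$-subset of $[K]$, and $W$ is uniform over $I$, then
\[\E\min_{c\in\cC(I)}H_Q(X_W|A,U\cdot X,c\cdot X)\le2\eta+1/K.\]
\end{lemma}

\begin{proof}
In (a), put $k=0$ and $I=\emptyset$, so that $\cC(I)=\{0\}$. In both parts, let $\Phi$ be the quantity inside the expectation. Fix $Q,T,W,I$, and let $\mathcal F$ be the family of $(M-k)$-subsets of $T\setminus(I\cup\{W\})$. Its size is at least $\binom{n-1}M$ in (a), and at least $\binom{n-k}{M-k}\ge K^{-k}\binom nM$ in (b). By~\eqref{eq:mode},
\[|\mathcal F|\ge q^{\,n-1-\lambda M}K^{-\kappa-1}.\]

For $J\in\mathcal F$, split $c^{W,I\cup J}$ into a vector in $\cC(I)$ and a vector $u_J\in\cC(J)$. If $u_J\in U$, then $\Phi\le\beta(Q,W,I\cup J)$. Let $N$ count the sets $J$ with $u_J\in U$. The vectors $u_J$ have distinct non-empty supports. If $r<n$, Lemma~\ref{lem:hit} gives $\E N\ge4K$, and Chebyshev's inequality gives $\mathbb P(N<\E N/2)\le1/K$. If $r\ge n$, this probability is zero. When $N\ge\E N/2$, we have
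\[\Phi\le\frac{2}{\E N}\sum_{J:\,u_J\in U}\beta(Q,W,I\cup J).\]
Each $u_J$ lies in $U$ with probability $\E N/|\mathcal F|$, and $\Phi\le1$ always. Averaging over $U$,
\[\E_U\Phi\le\frac1K+\frac2{|\mathcal F|}\sum_{J\in\mathcal F}\beta(Q,W,I\cup J).\]
Now let $T,W,I$ be random, and let $J$ be uniform over $\mathcal F$. The law of the pair $(W,I\cup J)$ is invariant under permutations of $[K]$, so it is uniform. The pair is also independent of $Q$, and Lemma~\ref{lem:nec} completes the proof.
\end{proof}

To prove the converse, take $\kappa=0$. For every $Q$ and $U$,
\[K\le H_Q(A)+\dim U+\sum_{i\in[K]}H_Q(X_i|A,U\cdot X).\]
By Lemma~\ref{lem:genie}(a), $H(A|Q)\ge K-r-2K\eta-1$. Here $r\le\lambda M+2\log_qK+5$. Since $\eps\le1/K$ and $Kh_2(1/K)\le\log_2(\mathrm eK)$, we also have $2K\eta\le2\log_qK+5$. This gives the lower bound in Theorem~\ref{thm:I}.

\subsection{Achievability for Theorem~\ref{thm:I}}\label{sec:Iach}
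A \emph{code of dimension $\sigma$} is an additive subgroup $\cX\subseteq(\F_q^m)^K$ of size $q^{\sigma m}$, where $\sigma$ need not be an integer. We say that $c\in\cC(S)$ \emph{serves} the pair $(W,S)$ if every $x\in\cX$ with $c\cdot x=0$ has $x_W=0$. The following protocol works in both models. It hides $S$ by means of column multipliers, as the Specialized GRS Code protocol of~\cite{HKS19} does.

\textbf{Scaled Coset Protocol:}

\emph{Step 1:} The user draws a uniform permutation $\pi$ of $[K]$. Let $\cX_\pi$ be the code $\cX$ with its coordinates permuted by $\pi$. Without looking at $C$, the user picks $c^*\in\cC(S)$ that serves $(W,S)$ for $\cX_\pi$, or any $c^*\in\cC(S)$ if there is none.

\emph{Step 2:} The user sets $v_i=C_i/c_i^*$ for $i\in S$, draws the other $v_i$ independently and uniformly from $\F_q^\times$, and sends $Q=(\pi,v)$.

\emph{Step 3:} The server returns the coset of $X'\triangleq(v_1X_1,\dots,v_KX_K)$ modulo $\cX_\pi$.

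\emph{Step 4:} The user finds $x$ in this coset with $c^*\cdot x=C\cdot X$, and outputs $x_W/v_W$.

\begin{lemma}\label{lem:coset}
Suppose that a fraction $\eps'<1$ of the pairs is not served by any vector. Then the protocol has cost $K-\sigma$, zero leakage, and probability of error at most $\eps'$. A variant has the same cost, zero error, and leakage $\eps'$.
\end{lemma}

\begin{proof}
The answer is uniform over $q^{(K-\sigma)m}$ cosets. Given $(W,S,\pi)$, the vector $v$ is uniform over $(\F_q^\times)^K$, so $Q$ is independent of $(W,S)$. As $c^*\cdot X'=C\cdot X$, we have $x-X'\in\cX_\pi$ and $c^*\cdot(x-X')=0$. Hence the output is correct on the event that $(W,S)$ is served for $\cX_\pi$.

This event has probability $1-\eps'$ given any $\pi$, and also given any $(W,S)$. In the variant, the user draws $\pi$ conditioned on it. The marginals of $(W,S)$ and $\pi$ remain uniform, and their joint law is the product law conditioned on the event. So the leakage is $\eps'$.
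\end{proof}

Let $d=\lceil K-\lambda M+\log_q(2/\eps)\rceil$. If $d\ge K$, the user downloads everything. Otherwise, take $m=1$ and $\cX=F^\perp$, where $F\subseteq\F_q^K$ is a uniform $d$-dimensional subspace. A pair is served if $F$ contains a vector with support $S\cup\{W\}$. There are $(q-1)^M$ such vectors up to scaling. By Lemma~\ref{lem:hit} and Chebyshev's inequality, $F$ misses all of them with probability at most $2q^{K-d-\lambda M}\le\eps$. Thus some $F$ has $\eps'\le\eps$, and Lemma~\ref{lem:coset} gives the required protocols of cost $d$.

\section{The PIR-PCSI--II Problem}\label{sec:II}

\subsection{Converse for Theorem~\ref{thm:II}}\label{sec:IIconv}
In this subsection, $q$ is fixed, $K,M\to\infty$ with $M\le(1-1/q)K$, and $\eps\to0$, so that $\eta\to0$. All error terms are uniform in $m$ and in the protocol. The converse consists of Lemmas~\ref{lem:all} and~\ref{lem:prime}. We start with a non-asymptotic fact about linear codes.

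\begin{lemma}\label{lem:supports}
Let $1\le M\le(1-1/q)K$. If at least half of the $M$-subsets of $[K]$ are supports of vectors in a subspace $F\subseteq\F_q^K$, then
\[\dim F\ge K-\lambda M-K/M-\log_q(2K)-1.\]
\end{lemma}

\begin{proof}
Let $\rho(T)$ be the fraction of the $M$-subsets of $T$ that are such supports. Start from $T=[K]$, and delete one element at a time until $|T|=n$, as follows.

If some element of $T$ lies in none of the supports counted by $\rho(T)$, delete it. This multiplies $\rho$ by $|T|/(|T|-M)\ge\mathrm e^{M/K}$. Otherwise, delete an element $j$ with $\rho(T\setminus\{j\})\ge\rho(T)$, which exists by averaging. In this case $\dim(F\cap\F_q^T)$ drops by one.

Since $\rho$ starts at $1/2$ or more and never decreases, there are at most $K/M$ steps of the first kind. For the final set, $|F\cap\F_q^T|\ge\binom nM/2$. Hence
\[\dim F\ge K-n-K/M+\log_q\Big(\tfrac12\tbinom nM\Big),\]
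and~\eqref{eq:mode} gives the claim.
\end{proof}

We use the following theorem of Lov\'asz~\cite{Lovasz}. Consider a finite family of two-dimensional subspaces, called \emph{lines}, of a vector space. Let $\nu$ be the largest number of these lines whose sum is direct. Then
\begin{equation}\label{eq:lovasz}
\nu=\min\Big(\dim F+\sum_{i=1}^s\Big\lfloor\frac{\dim(F_i/F)}2\Big\rfloor\Big).
\end{equation}
The minimum is over $s\ge0$ and subspaces $F\subseteq F_1,\dots,F_s$ such that each line either contains a non-zero vector of $F$ or lies in some $F_i$.

\begin{lemma}\label{lem:all}
For every $q$, $\DII_\eps\ge\min\{K/2,K-\lambda M\}-o(K)$.
\end{lemma}

\begin{proof}
Let $\delta=\eta^{1/3}+1/K$, and call a pair \emph{good} if $\beta(Q,W,S)\le\delta$. By Lemma~\ref{lem:nec} and two applications of Markov's inequality, with probability at least $1-\delta$ over $Q$, all but a fraction $\delta$ of the pairs are good. Fix such a query.

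Consider the lines $\langle e_W,c^{W,S}\rangle$ of the good pairs, and take $\nu$ of them whose sum is direct. Their $\nu$ demands have entropy $\nu$ given their $\nu$ side informations, and entropy at most $\nu\delta$ when $A$ is also given. Thus $H_Q(A)\ge(1-\delta)\nu$. It suffices to show that $\nu\ge\min\{K/2,K-\lambda M\}-o(K)$.

Choose a minimizer in~\eqref{eq:lovasz} with the least $s$, and put $d_i=\dim(F_i/F)$. Then $d_i\ge2$, as otherwise $F_i$ could be dropped. Also, $F_i\cap F_j=F$ for $i\ne j$. Otherwise we could replace both spaces by their sum, because
\[\lfloor(d_i+d_j-1)/2\rfloor\le\lfloor d_i/2\rfloor+\lfloor d_j/2\rfloor.\]
Let $G$ be the sum of $F$ and all $F_i$ with $d_i>\sqrt K$. Since $\lfloor d_i/2\rfloor\ge d_i/3$ and $\nu\le K/2$, there are at most $2\sqrt K$ such indices $i$. Therefore $\dim G\le2\nu+2\sqrt K$.

Call $W$ \emph{typical} if $(W,S)$ is good for at least half of the sets $S\ni W$. At least $(1-2\delta)K$ indices are typical. There are two cases.

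\emph{Case (i):} $e_W\in G$ for every typical $W$. Then $\dim G\ge(1-2\delta)K$, so $\nu\ge K/2-o(K)$.

\emph{Case (ii):} $e_W\notin G$ for some typical $W$. At most one $F_i$ contains $e_W$, and it has $d_i\le\sqrt K$. Let $F'$ be this space if it exists, and let $F'=F+\langle e_W\rangle$ otherwise. Then $\dim F'\le\nu+\sqrt K$. For a good pair $(W,S)$, its line either lies in an $F_i$, which must be $F'$, or meets $F$ and so lies in $F+\langle e_W\rangle\subseteq F'$. Hence $F'$ contains a vector with support $S\setminus\{W\}$. Apply Lemma~\ref{lem:supports} to $F'\cap\F_q^{[K]\setminus\{W\}}$, with parameters $K-1$ and $M-1$. As $M\to\infty$, we get $\nu\ge K-\lambda M-o(K)$.
\end{proof}

Over a prime field, we must also rule out the cost $K/2$. The next lemma shows that changing the coefficients in a short sum of nearly independent variables cannot raise its entropy much above that of a long sum. Its proof adapts the Kaimanovich--Vershik and Ruzsa inequalities~\cite{KV,Tao}, and an argument for dilates of the kind used in~\cite{GGMT}.

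\begin{lemma}\label{lem:dilate}
Let $q$ be prime, let $k,R\ge1$ be integers, and let $N=2^{R+1}k$. Let $V_1,\dots,V_N$ take values in $\F_q^m$, and put $\tau=\sum_iH(V_i)-H(V_1,\dots,V_N)$. For a uniform $k$-subset $J\subseteq[N]$,
\[
\E\max_{d\in(\F_q^\times)^J}H\Big(\sum_{i\in J}d_iV_i\Big)\le H\Big(\sum_{i=1}^NV_i\Big)+2q^2\Big(\frac1R+\tau\Big).
\]
The same holds if all entropies are conditioned on a common random variable.
\end{lemma}

\begin{proof}
For functions of disjoint groups of the $V_i$, the joint entropy is at least the sum of the entropies minus $\tau$, by data processing. If $Z,Z',Z''$ are such functions with values in $\F_q^m$, then
\begin{align}
H(Z)&\le H(Z+Z')+\tau,\label{eq:mono}\\
H(Z+Z'+Z'')&\le H(Z+Z')+H(Z+Z'')\nonumber\\
&\quad-H(Z)+\tau,\label{eq:kv}\\
H(Z'-Z'')&\le H(Z+Z')+H(Z+Z'')\nonumber\\
&\quad-H(Z)+\tau.\label{eq:ruzsa}
\end{align}
For~\eqref{eq:mono}, condition on $Z'$. For~\eqref{eq:kv}, apply submodularity to $(Z+Z',Z'')$ and $(Z+Z'',Z')$. Each determines $Z+Z'+Z''$, and together they determine the triple. For~\eqref{eq:ruzsa}, do the same with $(Z+Z',Z+Z'')$ and $(Z',Z'')$, each of which determines $Z'-Z''$. This last argument uses only $I(Z;Z',Z'')\le\tau$, so in~\eqref{eq:ruzsa} the variables $Z'$ and $Z''$ may depend on the same group.

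Let $a_j$ be the mean entropy of the sum of the $V_i$ over a uniform $j$-subset. As $0\le a_j\le1$, some $j\in\{k,2k,\dots,2^{R-1}k\}$ has $a_{2j}-a_j\le1/R$. Let $Z_1,Z_2,Z_3$ be the sums over three disjoint, uniformly chosen $j$-subsets $J_1,J_2,J_3$. For an integer $\alpha\ge1$, put
\[\Delta_\alpha=\E H(Z_1+\alpha Z_2)-a_j,\]
so that $\Delta_1\le1/R$. By~\eqref{eq:ruzsa} with $Z=Z_1$, we have $\E H(Z_3-Z_2)\le a_j+2/R+\tau$. Next, apply~\eqref{eq:ruzsa} to $(Z,Z',Z'')=(Z_3,Z_1+\alpha Z_2,-Z_2)$, and~\eqref{eq:kv} to $(Z_1,\alpha Z_2,Z_3)$. This gives
\begin{align*}
\Delta_{\alpha+1}&\le\E H(Z_1+\alpha Z_2+Z_3)-a_j+2/R+2\tau\\
&\le\Delta_\alpha+3(1/R+\tau).
\end{align*}
Hence $\Delta_\alpha\le3\alpha(1/R+\tau)$.

Take $J$ to be a uniform $k$-subset of $J_2$. Since $q$ is prime, for any $d$ we can write $\sum_{i\in J}d_iV_i=\sum_{\alpha=1}^{q-1}\alpha B_\alpha$, where $B_\alpha$ is the sum of the $V_i$ with $i\in J$ and $d_i=\alpha$. Add $Z_1$ by~\eqref{eq:mono}, separate the terms $\alpha B_\alpha$ by $q-2$ uses of~\eqref{eq:kv}, and complete each $B_\alpha$ to $Z_2$ by~\eqref{eq:mono}. We obtain
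\begin{align*}
H\Big(\sum_{i\in J}d_iV_i\Big)&\le H(Z_1)+2(q-1)\tau\\
&\quad+\sum_{\alpha=1}^{q-1}\big(H(Z_1+\alpha Z_2)-H(Z_1)\big).
\end{align*}
The right side does not depend on $d$. Its mean is at most $a_j+2(q-1)\tau+\frac32q(q-1)(1/R+\tau)$. Finally, $a_j\le H(\sum_iV_i)+\tau$ by~\eqref{eq:mono}, which gives the claim. Every step remains valid under a common conditioning.
\end{proof}

\begin{lemma}\label{lem:prime}
For prime $q$, $\DII_\eps\ge K-\lambda M-o(K)$.
\end{lemma}

\begin{proof}
Fix $R\ge1$. Let $k_0=1$, $k_{s+1}=2^{R+1}k_s+1$, and $\kappa=k_R$. For large $K$ we have $\kappa<M$. Draw $U$ as in Lemma~\ref{lem:genie}, so that $\dim U\le\lambda M+o(K)$.

We first make small sets of messages nearly independent by revealing a few others, a device taken from~\cite{Montanari,RT}. Let $i_1,\dots,i_K$ be an independent uniform ordering of $[K]$, and put
\[b_\ell=\E\,H_Q(X_{i_{\ell+1}}|A,U\cdot X,X_{i_1},\dots,X_{i_\ell}).\]
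These numbers lie in $[0,1]$ and are non-increasing. So some $\ell\le\kappa\sqrt K$ has $b_\ell-b_{\ell+\kappa}\le1/\lfloor\sqrt K\rfloor$. Let $H^*$ denote $H_Q$ conditioned on $(A,U\cdot X,X_{i_1},\dots,X_{i_\ell})$.

For $k\le\kappa$, let $I$ be a uniform $k$-subset of the unrevealed indices, and put $\tau(I)=\sum_{i\in I}H^*(X_i)-H^*(X_I)$. By the chain rule,
\[\E\,\tau(I)=\sum_{j=0}^{k-1}(b_\ell-b_{\ell+j})=o(1).\]
Define $\psi(k)=\E\max_{c\in\cC(I)}H^*(c\cdot X)$, which lies in $[0,1]$.

Now let $|I|=k_{s+1}$ with $s<R$, and let $W$ be uniform over $I$. Choose $c\in\cC(I)$ to minimize $\xi\triangleq H^*(X_W|c\cdot X)$. Averaged over the ordering, $(I,W)$ is distributed as in Lemma~\ref{lem:genie}(b), and so $\E\,\xi=o(1)$. With $V=c\cdot X-c_WX_W$, we have
\begin{align*}
H^*(c\cdot X)&=H^*(V,X_W)-\xi\\
&\ge H^*(V)+H^*(X_W)-\tau(I)-\xi.
\end{align*}
Apply Lemma~\ref{lem:dilate} to the variables $c_iX_i$, $i\in I\setminus\{W\}$, for which $\tau\le\tau(I)$. The maximum over $d$ absorbs the coefficients $c_i$, so $\E H^*(V)\ge\psi(k_s)-2q^2/R-o(1)$. Therefore
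\[\psi(k_{s+1})\ge\psi(k_s)+b_\ell-2q^2/R-o(1).\]
Summing over $s=0,\dots,R-1$ gives $b_\ell\le(2q^2+1)/R+o(1)$. By the chain rule and subadditivity,
\[K\le H(A|Q)+\dim U+\ell+Kb_\ell.\]
Thus $H(A|Q)\ge K-\lambda M-(2q^2+1)K/R-o(K)$. Since $R$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Achievability for Theorem~\ref{thm:II}}\label{sec:IIach}
Take $\cX=F^\perp$ as in Section~\ref{sec:Iach}. If $F$ contains a vector $u$ with support $S\setminus\{W\}$, then $u+e_W$ serves $(W,S)$. There are $(q-1)^{M-2}$ such vectors up to scaling. The same calculation gives, for every $q$,
\[\DII_\eps\le K-\lambda(M-2)+\log_q(2/\eps)+1.\]

It remains to achieve the cost $K/2$ when $q$ is not prime. Lu and Jafar~\cite{LJ} do this for square $q$ by aligning the undesired messages in a subspace over $\F_{\sqrt q}$. We follow their idea, using the graph of the Frobenius map as the subspace. Let $p$ be the characteristic, $m=2$, $\Gamma=\{(z,z^p):z\in\F_q\}$, and $\cX=\Gamma^K$. This code has dimension $K/2$. Set $c_i=1$ on $S\setminus\{W\}$ and $c_W=\omega\in\F_q\setminus\F_p$. If $c\cdot x=0$ and $x_W=(z,z^p)$, then $\omega x_W\in\Gamma$. This means $\omega z^p=\omega^pz^p$, so $z=0$. Every pair is served, and Lemma~\ref{lem:coset} gives an exact protocol of cost $K/2$.

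\section{Exact PIR-PCSI--I Protocols}\label{sec:exact}

\subsection{Converse for Theorem~\ref{thm:exact}}\label{sec:exconv}
Fix a query of positive probability in an exact protocol, and let $\cX$ be the set of databases that produce a given answer. By Lemma~\ref{lem:nec}, $c^{W,S}\cdot x$ determines $x_W$ on $\cX$ for every pair. In particular, any $M$ coordinates determine $x\in\cX$. To show that the cost is at least $K-1$, it suffices to show that $|\cX|\le q^m$ always.

\emph{Part (a):} Fix $S$. Up to scaling, $\cC(S)$ has $(q-1)^{M-1}$ elements. If $K-M>(M-1)(q-1)^{M-1}$, then $M$ indices $W\notin S$ have proportional vectors $c^{W,S}$. A single combination then determines $M$ coordinates, and hence $x$. So $|\cX|\le q^m$.

\emph{Part (c):} Let $E=\F_{q^m}$. Write the kernel of the answer map as $\{(\langle g_i,u\rangle)_{i\in[K]}:u\in E^s\}$, where the $g_i$ span $E^s$. Suppose that $s\ge2$. Any $M$ of the $g_i$ span $E^s$, and for each pair, $g_W$ is an $E$-multiple of $\sum_ic^{W,S}_ig_i$. Let $V$ be the $\F_q$-span of the $g_i$. For $g_W\ne0$, put $V_W=V\cap Eg_W$, so that
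\begin{equation}\label{eq:VW}
\textstyle\sum_ic_i^{W,S}g_i\in V_W\quad\text{for all }S\not\ni W.
\end{equation}

Suppose that some $V_W$ has codimension at least two in $V$. Take an $\F_q$-linear surjection $\phi:V\to\F_q^2$ that vanishes on $V_W$. As $K-1\ge(q+1)(M-1)$, one of the $q+1$ one-dimensional subspaces of $\F_q^2$ contains $\phi(g_i)$ for $M-1$ indices $i\ne W$. Some $\phi(g_j)$ lies outside that subspace, and necessarily $j\ne W$. These $M$ indices form a set $S$ that violates~\eqref{eq:VW}.

So every $V_W$ has codimension at most one. For $E$-independent $g_W$ and $g_{W'}$ we have $V_W\cap V_{W'}=0$, whence $\dim_{\F_q}V=2$. One of its $q+1$ one-dimensional subspaces contains $M$ of the $g_i$, and these cannot span $E^s$. This contradiction shows that $s\le1$.

\subsection{Achievability for Theorem~\ref{thm:exact}}\label{sec:exach}
The cost $K-1$ is achievable over every field~\cite{LJ}. Indeed, take a basis $\omega_1,\dots,\omega_K$ of $\F_{q^K}$ over $\F_q$, and let $\cX=\{(\omega_iu)_i:u\in\F_{q^K}\}$. Then $c\cdot x=0$ forces $x=0$ for every $c\ne0$. The next lemma gives codes of dimension greater than one.

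\begin{lemma}\label{lem:strict}
Let $c^{(1)},\dots,c^{(N)}\in\F_q^K$, $N\ge2$, be pairwise non-proportional vectors of weight $M$. Let $B_j\subseteq[K]$ be disjoint from the support of $c^{(j)}$, with $|B_j|\le M-1$. Then there is a code of dimension $N/(N-1)$ on which, for each $j$, $c^{(j)}\cdot x=0$ implies $x_i=0$ for all $i\in B_j$.
\end{lemma}

\begin{proof}
Let $E=\F_{q^K}$. Let $\phi_j:\F_q^K\to E$ be an $\F_q$-linear map whose kernel is $\langle c^{(j)}\rangle+\F_q^{B_j}$. The only vectors of weight $M$ in this kernel are multiples of $c^{(j)}$. Thus $\phi_j(c^{(l)})=0$ if and only if $l=j$.

Choose $z_1,\dots,z_N\in E^{N-1}$, any $N-1$ of which are independent, such as the unit vectors and their sum. Identify $E^{N-1}$ with $\F_q^m$, where $m=K(N-1)$. For $u\in E^N$, define a codeword by
\[x_i=\sum_{j=1}^N\phi_j(e_i)u_jz_j,\qquad i\in[K].\]
Then $c^{(l)}\cdot x=\sum_{j\ne l}\phi_j(c^{(l)})u_jz_j$. If this is zero, then $u_j=0$ for all $j\ne l$, and so $x_i=\phi_l(e_i)u_lz_l=0$ for $i\in B_l$. Using two values of $l$, we also see that $x=0$ implies $u=0$. So the code has $q^{KN}$ elements.
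\end{proof}

Suppose that $K-M\le(M-1)(q-1)^{M-1}$. For each $S$, split $[K]\setminus S$ into at most $(q-1)^{M-1}$ blocks of size at most $M-1$. Assign non-proportional vectors of $\cC(S)$ to these blocks. Lemma~\ref{lem:strict}, applied to all the blocks of all the sets $S$, gives a code for which every pair is served. By Lemma~\ref{lem:coset}, $\DI_0<K-1$. This proves (a).

For (b), we split each message into two halves. The user can combine the two halves of the side information in many ways, and we show that for every $S$ at least one of them works.

\begin{lemma}\label{lem:two}
Let $q\ge3$ and $t=\lceil6\log_q(6K/M)\rceil$. If an integer $k\ge1$ satisfies $(2k+1)t\le M/6$, then there is a code of dimension $k/2$ for which every pair is served.
\end{lemma}

\begin{proof}
Let $E=\F_{q^t}$, let $\Tr:E\to\F_q$ be the trace, and let $\chi$ be a non-trivial additive character of $\F_q$. Draw $g_i\in E^k$ and $h_i,h_i'\in E$, $i\in[K]$, independently and uniformly.

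Fix $S$. For $\alpha\in E$ and $\phi\in E^k$, put
\[y_i(\alpha,\phi)=\Tr\big((h_i+\alpha h_i')\langle\phi,g_i\rangle\big),\]
and let $w(\alpha,\phi)$ count the indices $i\in S$ with $y_i(\alpha,\phi)\ne0$. Call $\alpha$ \emph{good for $S$} if $(q-1)^{-w(\alpha,\phi)}<q^{-kt}$ for all $\phi\ne0$. For a good $\alpha$, we claim that
\begin{equation}\label{eq:onto}
\Big\{\sum_{i\in S}c_i(h_i+\alpha h_i')g_i:c\in\cC(S)\Big\}=E^k.
\end{equation}
Indeed, for uniform $c\in\cC(S)$, Fourier inversion shows that the sum equals a given $g$ with probability
\[q^{-kt}\sum_{\phi\in E^k}\chi(-\Tr\langle\phi,g\rangle)\Big(\frac{-1}{q-1}\Big)^{w(\alpha,\phi)}.\]
This is positive, because the term $\phi=0$ exceeds the sum of the absolute values of the others.

Suppose that no $\alpha$ is good for $S$, and choose a violating $\phi_\alpha\ne0$ for each $\alpha$. The $q^t$ vectors $(\phi_\alpha,\alpha\phi_\alpha)$ are distinct, so $t$ of them are independent over $\F_q$. Thus there are $(\alpha_j,\phi_j)$, $j\in[t]$, such that the vectors $(\phi_j,\alpha_j\phi_j)$ are $\F_q$-independent and
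\begin{equation}\label{eq:bad}
\prod_{j=1}^t(q-1)^{-w(\alpha_j,\phi_j)}\ge q^{-kt^2}.
\end{equation}

We bound the probability of~\eqref{eq:bad} for a fixed tuple with this independence property. The vectors $Y_i=(y_i(\alpha_j,\phi_j))_{j\in[t]}\in\F_q^t$, $i\in S$, are independent. For non-zero $a\in\F_q^t$,
\[\langle a,Y_i\rangle=\Tr\big(h_i\langle\phi,g_i\rangle+h_i'\langle\phi',g_i\rangle\big),\]
where $(\phi,\phi')=\sum_ja_j(\phi_j,\alpha_j\phi_j)\ne0$. Averaging first over $h_i$ and $h_i'$,
\[\E\,\chi(\langle a,Y_i\rangle)=\mathbb P\big(\langle\phi,g_i\rangle=\langle\phi',g_i\rangle=0\big)\le q^{-t}.\]
By Fourier inversion, each value of $Y_i$ has probability at most $2q^{-t}$. Writing $|y|$ for Hamming weight,
\[\E\,(q-1)^{-|Y_i|}\le2q^{-t}\sum_{y\in\F_q^t}(q-1)^{-|y|}=2(2/q)^t.\]
The left side of~\eqref{eq:bad} equals $\prod_{i\in S}(q-1)^{-|Y_i|}$. By Markov's inequality, \eqref{eq:bad} has probability at most $q^{kt^2}2^M(2/q)^{tM}$.

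There are at most $q^{(k+1)t^2}$ tuples and at most $(3K/M)^M$ sets $S$. So the probability that some $S$ has no good $\alpha$ is at most
\[(6K/M)^M\,q^{(2k+1)t^2}\,(2/q)^{tM}.\]
The first two factors are each at most $q^{tM/6}$, and $2/q<q^{-1/3}$ for $q\ge3$. The product is therefore less than one. Fix an outcome in which every $S$ has a good $\alpha$.

Take $m=2t$. For $u\in E^k$, define a codeword by
\[x_i=\big(h_i\langle g_i,u\rangle,\;h_i'\langle g_i,u\rangle\big)\in E^2.\]
Given $(W,S)$, use~\eqref{eq:onto} to choose $c\in\cC(S)$ with $\sum_ic_i(h_i+\alpha h_i')g_i=g_W$. The first half of $c\cdot x$ plus $\alpha$ times its second half equals $\langle g_W,u\rangle$. Hence $c$ serves $(W,S)$. By~\eqref{eq:onto}, $x=0$ also implies $u=0$, so the dimension is $kt/m=k/2$.
\end{proof}

If $M\le42t$, then (b) follows from $\DI_0\le K-1$. Otherwise, apply Lemmas~\ref{lem:coset} and~\ref{lem:two} with $k=\lfloor M/(12t)-1/2\rfloor$. The saving is $k/2\ge M/(24t)-3/4\ge M/(42t)$, which proves (b).

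\section{The PIR-PCSI--I Problem with Private Coefficients}\label{sec:pri}

\subsection{Converse for Theorem~\ref{thm:pri}}\label{sec:priconv}
Dvir, Kopparty, Saraf, and Sudan~\cite[Theorem~1]{DKSS} proved that a subset of $\F_q^d$ containing an affine line in every direction has at least $(q/2)^d$ points. We need the following consequence, which we derive by the method of Green and Ruzsa~\cite[Section~6]{GR}.

\begin{lemma}\label{lem:kakeya}
Let $\Omega\subseteq\F_q^d\times\F_q^d$ be non-empty. Suppose that $|\{y+\alpha z:(y,z)\in\Omega\}|\le N$ for every $\alpha\in\F_q$. Then $Z=\{z:(y,z)\in\Omega\}$ has at most $2^dN$ elements.
\end{lemma}

\begin{proof}
Let $J=\lceil(1+d\ln q)q^d/|Z|\rceil$. For $J$ independent uniform translates of $Z$, the expected number of uncovered points is less than one. So $Z+\Theta=\F_q^d$ for some set $\Theta$ of size at most $J$. The set
\[\{y+\alpha(z+\theta):(y,z)\in\Omega,\ \alpha\in\F_q,\ \theta\in\Theta\}\]
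contains a line in every direction and has at most $qNJ$ points. Hence $|Z|\le2^dN\cdot q(2+d\ln q)$. Apply this bound to the Cartesian power $\Omega^j$, with parameters $dj$ and $N^j$. Taking $j$th roots and letting $j\to\infty$ gives the claim.
\end{proof}

Fix a query of positive probability, and let $\cX$ be the set of databases that produce a given answer. Since $Q$ is independent of $(W,S,C)$, every value of $(W,S,C)$ is consistent with this query. Therefore, for \emph{every} $c$ of weight $M$, the value $c\cdot x$ determines, on $\cX$, all coordinates outside the support of $c$.

We show the following by induction on $t=K-M,\dots,M$. If $|T|=t$ and $c\in\cC([K]\setminus T)$, then $(x_T,c\cdot x)$ takes at most
\[N_t\triangleq q^m\,2^{mM(t-K+M)}\]
values on $\cX$. For $t=K-M$, this holds because $c\cdot x$ determines $x_T$.

Assume the claim for some $t<M$. Let $|T|=t$, $i\notin T$, and $c'\in\cC([K]\setminus(T\cup\{i\}))$. To each $x\in\cX$ associate the vectors
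\[y=(0,x_i),\qquad z=(x_T,c'\cdot x)\]
in $\F_q^{(t+1)m}$. Then $y+\alpha z=(\alpha x_T,(e_i+\alpha c')\cdot x)$. For $\alpha\ne0$, this takes at most $N_t$ values by the induction hypothesis. For $\alpha=0$, it takes at most $q^m\le N_t$ values. By Lemma~\ref{lem:kakeya}, $z$ takes at most $2^{(t+1)m}N_t\le N_{t+1}$ values.

Moreover, $z$ determines $x_i$. Indeed, $c'$ has weight $K-t-1$. Adding $t+1-K+M\le t$ unit vectors indexed by $T$ gives a vector of weight $M$ whose support avoids $i$, and whose product with $x$ is a function of $z$. This completes the induction.

For $|T|=M$, the coordinates $x_T$ determine $x$. So $|\cX|\le N_M\le q^m2^{mM^2}$. It follows that $H(X|A,Q)\le1+M^2/\log_2q$, which gives the lower bound in Theorem~\ref{thm:pri}.

\subsection{Achievability for Theorem~\ref{thm:pri}}
Apply Lemma~\ref{lem:strict} to all vectors of weight $M$, taken up to scaling, with $B_j$ the complement of the support of $c^{(j)}$. This is allowed because $K-M\le M-1$. For the resulting code $\cX$, every $c\in\cC(S)$ serves every pair $(W,S)$. The user therefore sends a constant query, and the server returns the coset of $X$ modulo $\cX$. This reveals nothing about $(W,S,C)$, and the cost is $K-N/(N-1)<K-1$.

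Letting $q\to\infty$ in the lower bound shows that the supremum of $\DP$ over all fields is $K-1$. This completes the proof of Theorem~\ref{thm:pri}.

\end{document}
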